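# An Elementary Proof of the Upper Bound on the VC-Dimension of Tensor Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor networks (TNs) describe linear models on exponentially large feature spaces with few parameters. Khavari and Rabusseau proved that a TN model with $|V|$ cores and $N_G$ parameters has VC-dimension and pseudo-dimension at most $2N_G\log_2(12|V|)$, for classification, regression and completion. Their proof rests on Warren's theorem from real algebraic geometry. We prove the same bound, with the same constants and for every TN structure, from first principles in about a page. We write down one regularized least-squares objective that has a local minimum for every realizable labeling, and we bound the number of these minima by counting monomials. The argument needs no Bézout theorem, Sard theorem, general position or count of connected components.

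## 1 Introduction

A tensor network (TN) builds a high-order tensor by contracting small core tensors along the edges of a graph. Low-rank matrices and the CP, Tucker, tensor train and tensor ring formats are examples. Requiring the weights of a linear model to have this form makes learning in very large feature spaces tractable [17]. It also limits the capacity of the model.

Khavari and Rabusseau [11, Theorem 2] quantified this limit. For any TN structure $G$ with vertex set $V$ and $N_G$ parameters, the associated classification, regression and completion classes have VC-dimension or pseudo-dimension at most $2N_G\log_2(12|V|)$. Recent analyses of TN surrogate models rely on this bound [9, 14]. The proof in [11] notes that predictions are polynomials in the parameters and then quotes Warren's bound on the number of sign patterns of polynomials [18]. All of the difficulty lies in the quoted theorem.

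We give a proof that quotes no such theorem. It has two steps. First, we construct a single polynomial that has a separate local minimum for each labeling the model can realize. Second, we use the equations for its critical points to show that few monomials span all functions on this set of minima. From analysis we need only that a continuous function tending to infinity attains its minimum on a nonempty closed set, and that the gradient vanishes at a local minimum. From algebra we need only that a spanning set of $\mathbb R^M$ has at least $M$ elements.

**Related work.** Goldberg and Jerrum [7] used Warren's theorem to bound the VC-dimension of polynomially parameterized classes, and it remains the standard tool (see, e.g., [10, 19]). Warren's proof [18] and the textbook treatment of Anthony and Bartlett [3, Chapters 7–8] go through three stages. The hypersurfaces are moved into general position. The components of their complement are then counted in terms of the components of their intersections. Finally, the latter are bounded by a critical point argument and Bézout's theorem. Pollack and Roy [15] combine general position with the Oleĭnik–Petrovskiĭ–Thom–Milnor bound [12]. Rónyai, Babai and Ganapathy [16] found a short linear algebra proof for *zero* patterns, but their method does not count sign patterns, as noted in [5].

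The closest earlier argument is that of Alon, Frankl and Rödl [2] and Alon [1]. They multiply the polynomials together in blocks, introduce one extra variable per block, and apply the Milnor–Thom theorem. We take the blocks from them. Our other devices are also classical:

- Writing $F\neq0$ as $uF=1$ is the Rabinowitsch trick.
- Adding dominant pure powers, so that the critical equations form a Gröbner basis, is standard in real algebraic algorithms [4, Chapter 12] and polynomial optimization [8].
- Our weighted monomial count is an easy analogue of the Milnor–Orlik formula [13].

What we add is a way of combining these devices in one explicit polynomial, after which no geometric theorem is needed. We have not found this proof in the literature.

**Summary of contributions.** We give a self-contained proof of the *general upper bound* of [11] at full strength (Theorem 2). It follows from an *elementary bound on sign patterns* of the same form as Warren's (Theorem 3). The *generalization bound* of [11] follows as well (Corollary 4). The lower bounds of [11] are separate, elementary constructions, and we do not revisit them.

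## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the base-2 logarithm, as in the proof of [11, Theorem 2], and $\ln$ denotes the natural logarithm. We set $\operatorname{sign}(a)=+1$ for $a\ge0$ and $\operatorname{sign}(a)=-1$ for $a<0$.

### 2.1 Tensors and Tensor Networks

A *TN structure* $G=(V,E,\dim)$ is a finite graph or hypergraph in which each edge $e$ carries a positive integer $\dim(e)$. Some edges $e_1,\dots,e_p$ are dangling legs, of dimensions $d_1,\dots,d_p$. Let $E_v$ be the set of edges at a vertex $v$. A choice of cores $\mathcal T^v\in\bigotimes_{e\in E_v}\mathbb R^{\dim(e)}$ defines a tensor $\mathcal W\in\mathbb R^{d_1\times\dots\times d_p}$ by

$$
\mathcal W_{i_{e_1},\dots,i_{e_p}}=\sum_{(i_e)_{e\in E\setminus\{e_1,\dots,e_p\}}}\ \prod_{v\in V}\mathcal T^v_{(i_e)_{e\in E_v}},\tag{1}
$$

where $i_e$ ranges over $[\dim(e)]$. We denote the set of all such tensors by $\mathcal T(G)$. Together the cores have

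$$
N_G=\sum_{v\in V}\prod_{e\in E_v}\dim(e)
$$

entries. By (1), each entry of $\mathcal W$ is a polynomial of degree at most $|V|$ in these $N_G$ parameters.

### 2.2 Complexity Measures

**Definition 1.** For a class $\mathcal H$ of $\{-1,+1\}$-valued functions, the *growth function* $\Pi_{\mathcal H}(n)$ is the largest number of labelings that $\mathcal H$ induces on $n$ points. The *VC-dimension* is $d_{\mathrm{VC}}(\mathcal H)=\sup\{n:\Pi_{\mathcal H}(n)=2^n\}$.

A class $\mathcal H$ of real-valued functions *pseudo-shatters* $x_1,\dots,x_n$ if, for some thresholds $t_1,\dots,t_n\in\mathbb R$, the vector $(\operatorname{sign}(h(x_i)-t_i))_{i\in[n]}$ takes all $2^n$ values as $h$ ranges over $\mathcal H$. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal H)$ is the supremum of the sizes of pseudo-shattered sets.

For a loss $\ell$ and a distribution $D$, the risk of $h$ is $R(h)=\mathbb E_{(x,y)\sim D}\,\ell(h(x),y)$. The empirical risk $\hat R_S(h)$ is the average loss of $h$ on a sample $S$.

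## 3 Tensor Network Learning Models

Following [11], we attach three hypothesis classes to a TN structure $G$:

$$
\begin{aligned}
\mathcal H_G^{\text{regression}}&=\{\mathcal X\mapsto\langle\mathcal W,\mathcal X\rangle \mid \mathcal W\in\mathcal T(G)\},\\
\mathcal H_G^{\text{classif}}&=\{\mathcal X\mapsto\operatorname{sign}\langle\mathcal W,\mathcal X\rangle \mid \mathcal W\in\mathcal T(G)\},\\
\mathcal H_G^{\text{completion}}&=\{(i_1,\dots,i_p)\mapsto\mathcal W_{i_1,\dots,i_p} \mid \mathcal W\in\mathcal T(G)\}.
\end{aligned}
$$

Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Since $\mathcal T(G)=-\mathcal T(G)$, the opposite convention for $\operatorname{sign}(0)$ would only negate every classifier, leaving the growth function unchanged.

## 4 Pseudo-dimension and Generalization Bounds

### 4.1 Upper Bounds

The result we reprove is the following.

**Theorem 2** (Khavari and Rabusseau [11]). *For every TN structure $G=(V,E,\dim)$, each of $\operatorname{Pdim}(\mathcal H_G^{\text{regression}})$, $d_{\mathrm{VC}}(\mathcal H_G^{\text{classif}})$ and $\operatorname{Pdim}(\mathcal H_G^{\text{completion}})$ is at most $2N_G\log(12|V|)$.*

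In place of Warren's bound $(4ekn/N)^N$, we prove the following one directly.

**Theorem 3.** *Let $n,N,k\ge1$ be integers, and let $f_1,\dots,f_n$ be real polynomials of degree at most $k$ in $N$ variables. As $\mathbf w$ ranges over $\mathbb R^N$, the sign pattern $(\operatorname{sign}f_i(\mathbf w))_{i\in[n]}$ takes at most $(12k\lceil n/N\rceil+3)^N$ values.*

The idea is to multiply the $f_i$ together in $N$ blocks, giving products $F_1,\dots,F_N$ of degree at most $q=k\lceil n/N\rceil$, and to minimize

$$
\sum_{j=1}^N\big(u_jF_j(\mathbf w)-1\big)^2+\varepsilon\sum_{j=1}^N\big(u_j^4+w_j^{4q+2}\big).
$$

This objective is at least $1$ wherever some $f_i$ vanishes. For small $\varepsilon$, it drops below $1$ in the region of every realizable strict sign pattern, so each such region contains a local minimum. At these minima, the gradient equations rewrite $u_j^3$ and $w_j^{4q+1}$ in terms of lower monomials. This leaves $3^N(4q+1)^N$ monomials, and there cannot be more minima than that. The complete proofs of Theorems 3 and 2 are in Appendices A.1 and A.2.

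The constant in Theorem 3 is larger than Warren's, but it suffices for Theorem 2. It also suffices for the generalization bound of [11, Theorem 4], whose original proof applies Warren's theorem to $2n>N_G$ polynomials.

**Corollary 4.** *Let the loss take values in $[0,1]$, let $\delta\in(0,1)$, and let $S$ be an i.i.d. sample of size $n\ge N_G/2$. With probability at least $1-\delta$, every $h\in\mathcal H_G^{\text{classif}}$ satisfies*

$$
R(h)<\hat R_S(h)+2\sqrt{\frac2n\Big(N_G\ln\frac{8en|V|}{N_G}+\ln\frac4\delta\Big)}.
$$

The deduction uses standard Rademacher estimates and is given in Appendix A.3. Those estimates play no part in the proof of Theorem 2.

### 4.2 Special Cases

The consequences drawn in [11] for particular formats now have elementary proofs too.

**Low-rank matrices.** For $d_1\times d_2$ matrices of rank at most $r$, we have $|V|=2$ and $N_G=r(d_1+d_2)$. Since $2\log24<10$, all three dimensions are at most $10r(d_1+d_2)$.

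**Tensor train and tensor ring.** For order $p$, mode dimensions at most $d$ and rank $r$, we have $|V|=p$ and $N_G\le pdr^2$. All three dimensions are at most $2pdr^2\log(12p)$. This includes the matrix product state classifier of [17], whose VC-dimension was asked for in [6].

## 5 Conclusion

The general upper bound on the capacity of TN models follows from minimizing one explicit polynomial and counting monomials. The proof uses only the degree and the number of parameters, so it applies to any polynomially parameterized model. For the same reason it ignores the shape of the graph. It would be interesting to know whether weights adapted to the graph give better bounds for particular formats.

## A Proofs

### A.1 Proof of Theorem 3

Put $b=\lceil n/N\rceil$ and $q=kb$. By appending copies of the constant polynomial $1$, we may assume $n=bN$. Let $\Sigma$ be the set of sign patterns, and for each $s\in\Sigma$ fix a point $\mathbf w^s$ realizing it. There are finitely many such points, so after adding a small positive constant to every $f_i$ we have

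$$
s_if_i(\mathbf w^s)>0\qquad\text{for all }s\in\Sigma,\ i\in[n].
$$

Split $f_1,\dots,f_n$ into $N$ blocks of size $b$. Let $F_j$ be the product of the $j$-th block, so that $\deg F_j\le q$. For $(\mathbf w,\mathbf u)\in\mathbb R^N\times\mathbb R^N$, define

$$
P(\mathbf w,\mathbf u)=\sum_{j=1}^N\big(u_jF_j(\mathbf w)-1\big)^2+\varepsilon\sum_{j=1}^N\big(u_j^4+w_j^{4q+2}\big).
$$

The first sum vanishes at $(\mathbf w^s,\mathbf u^s)$, where $u^s_j=1/F_j(\mathbf w^s)$. We can therefore fix $\varepsilon>0$ such that $P(\mathbf w^s,\mathbf u^s)<1$ for all $s\in\Sigma$.

**Step 1: each pattern gives a critical point.** Since $P\to\infty$ as $\|(\mathbf w,\mathbf u)\|\to\infty$, the restriction of $P$ to the closed set

$$
C_s=\{(\mathbf w,\mathbf u)\mid s_if_i(\mathbf w)\ge0\text{ for all }i\}
$$

attains its minimum at some point $\mathbf z^s$. This set contains $(\mathbf w^s,\mathbf u^s)$, so $P(\mathbf z^s)<1$. Wherever some $f_i$ vanishes, some $F_j$ vanishes and $P\ge1$. Hence all the inequalities defining $C_s$ are strict at $\mathbf z^s$. It follows that $\mathbf z^s$ determines $s$. It also follows that $\mathbf z^s$ is interior to $C_s$, so $\nabla P(\mathbf z^s)=0$. Thus $Z=\{\mathbf z^s\mid s\in\Sigma\}$ consists of $|\Sigma|$ distinct critical points of $P$.

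**Step 2: counting these points.** On $Z$, the equations $\partial P/\partial u_j=0$ and $\partial P/\partial w_j=0$ read

$$
u_j^3=\frac{1}{2\varepsilon}\,(1-u_jF_j)\,F_j,\qquad
w_j^{4q+1}=\frac1{(2q+1)\varepsilon}\sum_{l=1}^N(1-u_lF_l)\,u_l\,\frac{\partial F_l}{\partial w_j}.\tag{2}
$$

Give each $w_j$ weight $2$ and each $u_j$ weight $2q+1$. The weight of a monomial is the sum of the weights of its variables, counted with multiplicity.

- In the first equation, the left side has weight $6q+3$. Every monomial on the right has weight at most $(2q+1)+4q=6q+1$.
- In the second equation, the left side has weight $8q+2$. Every monomial on the right has weight at most $2(2q+1)+2q+2(q-1)=8q$.

So, by (2), a monomial divisible by some $u_j^3$ or $w_j^{4q+1}$ agrees on $Z$ with a linear combination of monomials of smaller weight. By induction on the weight, every polynomial agrees on $Z$ with a linear combination of the $3^N(4q+1)^N$ monomials

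$$
\prod_{j=1}^Nu_j^{\alpha_j}w_j^{\beta_j},\qquad0\le\alpha_j\le2,\quad0\le\beta_j\le4q.
$$

Every real function on the finite set $Z$ is the restriction of a polynomial. Indeed, $\prod_{s'\ne s}\|\mathbf z-\mathbf z^{s'}\|^2$ is nonzero at $\mathbf z^s$ and vanishes on the rest of $Z$. The monomials above therefore span $\mathbb R^Z$, and

$$
|\Sigma|=\dim\mathbb R^Z\le3^N(4q+1)^N=(12kb+3)^N.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

Put $N=N_G$ and $k=|V|$. Suppose that $\mathcal H_G^{\text{regression}}$ pseudo-shatters $\mathcal X_1,\dots,\mathcal X_n$ with thresholds $t_1,\dots,t_n$, and let $b=\lceil n/N\rceil$. By (1), the functions $f_i=\langle\mathcal W,\mathcal X_i\rangle-t_i$ are polynomials of degree at most $k$ in the $N$ core entries. They realize all $2^n$ sign patterns, so Theorem 3 gives

$$
2^{n/N}\le12kb+3.\tag{3}
$$

Assume that $n>2N\log(12k)$. Then $b\ge n/N>\log144>7$. For integers $b\ge7$ we have $2^{(b-1)/2}\ge b+1$: equality holds at $7$, and each further step multiplies the left side by $\sqrt2$ and the right side by at most $9/8$. Since $n/N>b-1$,

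$$
2^{n/N}=2^{n/(2N)}\cdot2^{n/(2N)}>12k\cdot2^{(b-1)/2}\ge12k(b+1),
$$

which contradicts (3). Hence $\operatorname{Pdim}(\mathcal H_G^{\text{regression}})\le2N\log(12k)$.

A set shattered by $\mathcal H_G^{\text{classif}}$ is pseudo-shattered by $\mathcal H_G^{\text{regression}}$ with zero thresholds. Moreover, $\mathcal W_{i_1,\dots,i_p}=\langle\mathcal W,\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_p}\rangle$, so $\mathcal H_G^{\text{completion}}$ is the restriction of $\mathcal H_G^{\text{regression}}$ to the standard basis tensors. The same bound therefore holds for both classes. $\blacksquare$

### A.3 Proof of Corollary 4

Put $N=N_G$, $k=|V|$ and $\Pi=\Pi_{\mathcal H_G^{\text{classif}}}(n)$. Since $n/N\ge1/2$, we have $\lceil n/N\rceil\le2n/N$. Theorem 3 then gives

$$
\Pi\le(30kn/N)^N\le(8ekn/N)^{2N}.\tag{4}
$$

For $A\subset\mathbb R^n$, let $\operatorname{Rad}(A)=\frac1n\mathbb E_\sigma\sup_{\mathbf a\in A}\langle\sigma,\mathbf a\rangle$, with $\sigma$ uniform on $\{-1,+1\}^n$. Let $A_S\subset[0,1]^n$ be the set of loss vectors of the classifiers on $S$. We use two standard facts [20, Theorems 3.3 and 3.7].

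- With probability at least $1-\delta$, every $h$ satisfies $R(h)-\hat R_S(h)\le2\,\mathbb E_S\operatorname{Rad}(A_S)+\sqrt{\ln(1/\delta)/(2n)}$.
- If $A$ is finite and its elements have Euclidean norm at most $\rho$, then $\operatorname{Rad}(A)\le\rho\sqrt{2\ln|A|}/n$.

Translating a set does not change $\operatorname{Rad}$. Subtracting $(\frac12,\dots,\frac12)$ from $A_S$ therefore lets us take $\rho=\sqrt n/2$. Since $|A_S|\le\Pi$, with probability at least $1-\delta$ every $h$ satisfies

$$
R(h)-\hat R_S(h)\le\sqrt{\frac{2\ln\Pi}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}\le\sqrt{\frac{4\ln\Pi+\ln(1/\delta)}{n}}<\sqrt{\frac8n\Big(N\ln\frac{8ekn}{N}+\ln\frac4\delta\Big)},
$$

where the last step uses (4). $\blacksquare$
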